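\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\numberwithin{equation}{section}
\setlist[enumerate,1]{label={\normalfont(\roman*)}}
\setlist[enumerate,2]{label={\normalfont(\alph*)}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\HH}{\mathcal H}
\newcommand{\GG}{\mathcal G}
\newcommand{\KK}{\mathcal K}
\newcommand{\BL}{\mathcal B}
\newcommand{\qq}{\mathcal Q}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\scal}[2]{\langle #1\mid #2\rangle}
\newcommand{\pc}[1]{\mathbin{\overset{#1}{\diamond}}}
\newcommand{\pcc}[1]{\mathbin{\overset{#1}{\bullet}}}
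\newcommand{\ps}[1]{\mathbin{\overset{#1}{\star}}}
\newcommand{\Mto}{\xrightarrow{\mathsf M}}
\newcommand{\sto}{\xrightarrow{s*}}
\newcommand{\wto}{\rightharpoonup}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\proj}{proj}

\title{A Stability Dichotomy for Proximal Compositions\\
and Proximal Mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Combettes and Cornejo proved that, in finite dimension, proximal
compositions epi-converge when the function, the linear operator, and
the parameter converge, provided that the function and the operator are
kept fixed if the parameter tends to $0$ or to $+\infty$. We let all
three vary in arbitrary Hilbert spaces, and we give necessary and
sufficient conditions for stability under Mosco convergence, including
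at the two extreme values of the parameter. At these values a dichotomy
occurs. If a Fredholm-type condition and an interiority condition hold,
all approximations of the function produce the same explicit limit.
Otherwise, in separable spaces, every function which satisfies a
one-sided bound and a natural structural constraint is a cluster point.
Applications to proximal mixtures and proximal averages are given.
\end{abstract}

\noindent\textbf{MSC classification.} 46N10, 47A53, 49J45, 49J53, 49N15.

\section{Introduction}

In what follows, $\HH$, $\GG$, and $\KK$ are real Hilbert spaces. On
each of them we write $\scal{\cdot}{\cdot}$ for the scalar product,
$\Id$ for the identity, and $\qq=\|\cdot\|^2/2$. The bounded linear
operators from $\HH$ to $\GG$ form the space $\BL(\HH,\GG)$, and the
proper lower semicontinuous convex functions on $\GG$ form the class
$\Gamma_0(\GG)$. The conjugate of $g\in\Gamma_0(\GG)$ and its Moreau
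envelope of index $\gamma>0$ are
\begin{equation}
g^*\colon v\mapsto\sup_{y\in\GG}\bigl(\scal{y}{v}-g(y)\bigr)
\quad\text{and}\quad
{}^{\gamma}g\colon v\mapsto\inf_{y\in\GG}
\Bigl(g(y)+\frac1\gamma\qq(v-y)\Bigr).
\end{equation}

Together with $L\in\BL(\HH,\GG)$, the function $g$ induces two classical
functions on $\HH$: the standard composition $g\circ L$ and the infimal
postcomposition
\begin{equation}
L^*\triangleright g\colon x\mapsto\inf\{g(y)\mid L^*y=x\}.
\end{equation}
The two operations below have the advantage of an explicit proximity
operator. They were introduced in \cite{C} for $\gamma=1$ and
parametrized in \cite{CC}.

\begin{definition}\label{d:1}
For $L\in\BL(\HH,\GG)$, $g\in\Gamma_0(\GG)$, and $\gamma>0$, the
\emph{proximal composition} and the \emph{proximal cocomposition} are,
respectively,
\begin{equation}
L\pc{\gamma}g=\bigl({}^{1/\gamma}(g^*)\circ L\bigr)^*-\frac1\gamma\qq
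\quad\text{and}\quad
L\pcc{\gamma}g=\bigl(L\pc{1/\gamma}g^*\bigr)^*.
\end{equation}
\end{definition}

Extending results on the proximal average \cite{BGLW}, Combettes and
Cornejo obtained pointwise limits of these functions in
\cite[Theorem~3.29]{CC} and, in finite dimension, epi-limits in
\cite[Theorem~3.34]{CC}. The latter theorem has two parts. First, both
operations are jointly continuous in $(L,g,\gamma)$ for
$0<\gamma<+\infty$. Second, if $g$ and $L$ are \emph{fixed} and
$0<\|L\|\leq1$, then $L\pcc{\gamma}g$ tends to $g\circ L$ as
$\gamma\downarrow0$, and $L\pc{\gamma}g$ tends to the closure of
$L^*\triangleright g$ as $\gamma\uparrow+\infty$. Later work has treated
Hilbert spaces. Mosco convergence of comixtures with fixed data as
$\gamma\downarrow0$ is shown in \cite[Theorem~3.6]{CC2}. Graph and
$\rho$-Hausdorff convergence of the corresponding operations on monotone
operators is studied in \cite[Section~5]{Co1}, and norm convergence for
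a fixed positive linear operator in \cite[Theorem~3.6]{Co2}. To our
knowledge, it has not been determined when the limits at $0$ and
$+\infty$ survive perturbations of $g$ and $L$, nor what replaces them
when they do not.

These questions are the subject of our main result,
Theorem~\ref{t:main}. To describe a special case, fix $L$ with
$\|L\|\leq1$ and $g\circ L$ proper, and let $\gamma_n\to0$. Then
$L\pcc{\gamma_n}g_n$ Mosco-converges to $g\circ L$ for every sequence
$(g_n)$ which Mosco-converges to $g$ \emph{if and only if}
\begin{equation}\label{e:intro}
\ran L\ \text{is closed and has finite codimension, and}\quad
0\in\inte(\dom g-\ran L).
\end{equation}
If \eqref{e:intro} fails and $\GG$ is separable, the possible cluster
points in $\Gamma_0(\HH)$ are \emph{exactly} the majorants of $g\circ L$
which are constant on the cosets of $\ker L$. The full theorem treats
both operations and varying operators, which can add a quadratic term to
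the limit. By conjugation it also covers $\gamma_n\to+\infty$. In
addition, we identify the exact mode of convergence of the operators
required when $0<\gamma<+\infty$, and we compute all four extreme limits
for fixed data, without the closed range assumption of
\cite[Theorem~3.29(vi)]{CC}. Together, these results contain
\cite[Theorem~3.34]{CC}.

The proofs reduce both operations to standard compositions. For those,
the sufficiency of the interiority condition in finite dimension is
classical \cite{MB}, \cite[Exercise~7.47]{RW}, and sufficient conditions
in infinite dimension which are uniform in the approximating sequence
can be found in \cite{EM,La}. Our criterion places no restriction on the
sequence $(g_n)$.

Section~\ref{sec:2} collects preliminary material, Section~\ref{sec:3}
contains the results on proximal compositions, and Section~\ref{sec:4}
applies them to mixtures.

\section{Notation and background}\label{sec:2}

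Unexplained notation is that of \cite{BC}. In particular, $\iota_C$ is
the indicator function of $C$, $B(x;\rho)$ is a closed ball, and
$\overline f$ is the lower semicontinuous envelope of $f$. We write
$\min$ for an infimum which is attained whenever it is not $+\infty$. A
\emph{contraction} is a linear operator of norm at most $1$, and
positive operators are bounded and self-adjoint.

The notation $L_n\sto L$ means that $L_nx\to Lx$ and $L_n^*y\to L^*y$
for all $x$ and $y$. In this case $\sup_n\|L_n\|<+\infty$, $x_n\to x$
implies $L_nx_n\to Lx$, and $x_n\wto x$ implies $L_nx_n\wto Lx$. The
same is true of the adjoints.

Functions $f_n\colon\HH\to[-\infty,+\infty]$ \emph{Mosco-converge} to
$f$, in symbols $f_n\Mto f$, if, for every $x\in\HH$,
\begin{enumerate}[label={[M\arabic*]},leftmargin=3.5em]
\item $f(x)\leq\varliminf f_n(x_n)$ whenever $x_n\wto x$;
\item $\varlimsup f_n(x_n)\leq f(x)$ for some sequence $x_n\to x$,
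called a \emph{recovery sequence}.
\end{enumerate}
In finite dimension this is epi-convergence. Both properties pass to
subsequences. By a diagonal argument, [M2] holds at $x$ if and only if
\begin{equation}\label{e:M2}
(\forall\varepsilon>0)\quad
\varlimsup_n\,\inf f_n\bigl(B(x;\varepsilon)\bigr)\leq f(x).
\end{equation}

\begin{lemma}\label{l:mosco}
For $(f_n)$ and $f$ in $\Gamma_0(\HH)$, the following are equivalent:
\begin{enumerate}
\item $f_n\Mto f$.
\item $f_n^*\Mto f^*$.
\item ${}^1(f_n^*)\to{}^1(f^*)$ and $\prox_{f_n}\to\prox_f$ pointwise.
\end{enumerate}
They imply that there exists $c>0$ such that
$f_n\geq-c(1+\|\cdot\|)$ for all $n$.
\end{lemma}
\begin{proof}
(i)$\Leftrightarrow$(ii): \cite{Mo}.
(i)$\Leftrightarrow$(iii): Since ${}^1(f^*)=\qq-{}^1f$, see
\cite[Theorems~3.26 and 3.66]{At}. For the last claim, apply the
Fenchel--Young inequality along a recovery sequence for $(f_n^*)$ at a
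point of $\dom f^*$, and use affine minorants for the finitely many
remaining indices.
\end{proof}

\begin{lemma}\label{l:form}
Let $L\in\BL(\HH,\GG)$ be a contraction, $g\in\Gamma_0(\GG)$,
$\gamma>0$, and $x\in\HH$. Put $A=\Id-LL^*$ and
$\Phi=\qq-\qq\circ L^*=\qq\circ A^{1/2}$. Then:
\begin{enumerate}
\item $(L\pc{\gamma}g)(x)=\min_{L^*y=x}\bigl(g(y)+\Phi(y)/\gamma\bigr)$.
In particular, $\gamma(L\pc{\gamma}g)=L\pc{1}(\gamma g)$.
\item $(L\pcc{\gamma}g)(x)=\min_{v\in\GG}
\bigl(g(Lx+\sqrt\gamma A^{1/2}v)+\qq(v)\bigr)$.
\item $L\pc{\gamma}g$ and $L\pcc{1/\gamma}g^*$ lie in $\Gamma_0(\HH)$
and are conjugate to each other.
\item If $f=L\pc{1}g$, then ${}^1(f^*)={}^1(g^*)\circ L$ and
$\prox_f=L^*\circ\prox_g\circ L$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i): \cite[Proposition~3.2(i)]{CC}.

(ii): By \cite[Proposition~3.2(ii)]{CC},
$L\pcc{\gamma}g=(g^*+\gamma\Phi)^*\circ L$. By
\cite[Theorem~15.3 and Corollary~15.28]{BC}, $(g^*+\gamma\Phi)^*$ is the
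exact infimal convolution of $g$ and
$(\gamma\Phi)^*\colon y\mapsto\min\{\qq(v)\mid\sqrt\gamma A^{1/2}v=y\}$.

(iii): For $L\neq0$ this is \cite[Proposition~3.7]{CC}. For $L=0$ it
follows from (i) and Definition~\ref{d:1}.

(iv): We have ${}^1(f^*)=(f+\qq)^*={}^1(g^*)\circ L$. Now differentiate,
using $\nabla\,{}^1(f^*)=\prox_f$.
\end{proof}

The next property is modeled on the regular convergence of operator
approximation theory \cite{AA}. It is automatic in finite dimension.

\begin{definition}
A sequence $(R_n)$ of positive operators on $\GG$ is \emph{regular} if
there is no subsequence along which one can find unit vectors $u_n$ with
$u_n\wto0$ and $\scal{u_n}{R_nu_n}\to0$.
\end{definition}

\begin{lemma}\label{l:reg}
Let $M\in\BL(\KK,\GG)$ and let $(R_n)$ be positive operators which
converge pointwise to $MM^*$. If $(R_n)$ is regular, then $\ran M$ is
closed and has finite codimension. The converse holds if
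$\|R_n-MM^*\|\to0$, or if $R_n\geq MM^*$ for all $n$.
\end{lemma}
\begin{proof}
The range of $M$ is closed and has finite codimension if and only if no
weakly null sequence of unit vectors satisfies $M^*u_j\to0$
\cite[Theorem~XI.2.3]{Cw}. Given such a sequence, choose
$n_0<n_1<\cdots$ with $\|R_{n_j}u_j-MM^*u_j\|\to0$. This shows that
$(R_n)$ is not regular. Conversely, under either additional hypothesis,
unit vectors with $\scal{u_n}{R_nu_n}\to0$ satisfy $M^*u_n\to0$.
\end{proof}

\section{Proximal compositions}\label{sec:3}

From now on, the statement $g_n\Mto g$ includes the requirement that
$g_n$ and $g$ lie in $\Gamma_0(\GG)$. Subsequences are not relabeled. If
$g_n$ is constructed only for an infinite set of indices, we put $g_n=g$
for the other ones.

\subsection{Parameters with a finite positive limit}

We begin with the sharp form of \cite[Theorem~3.34(i)]{CC}. The
sufficiency argument is the usual one through resolvents; compare the
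graph-convergence results of \cite[Section~5]{Co1}.

\begin{theorem}\label{t:int}
Let $(L_n)$ and $L$ be contractions in $\BL(\HH,\GG)$ and let
$0<\gamma_n\to\gamma\in\left]0,+\infty\right[$. The following are
equivalent:
\begin{enumerate}
\item $L_n\sto L$.
\item $L_n\pc{\gamma_n}g_n\Mto L\pc{\gamma}g$ whenever $g_n\Mto g$.
\item $L_n\pcc{\gamma_n}g_n\Mto L\pcc{\gamma}g$ whenever $g_n\Mto g$.
\end{enumerate}
\end{theorem}
\begin{proof}
By Lemmas~\ref{l:mosco} and \ref{l:form}(iii), (iii) is (ii) for the
parameters $1/\gamma_n$. Multiplication by $\gamma_n$ or $1/\gamma_n$
preserves Mosco convergence. By Lemma~\ref{l:form}(i), it is thus enough
to prove (i)$\Leftrightarrow$(ii) when $\gamma_n=\gamma=1$.

(i)$\Rightarrow$(ii): The functions ${}^1(g_n^*)$ and their nonexpansive
gradients $\prox_{g_n}$ converge pointwise. Hence, for every $x\in\HH$,
\begin{equation}
{}^1(g_n^*)(L_nx)\to{}^1(g^*)(Lx)\quad\text{and}\quad
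L_n^*\prox_{g_n}(L_nx)\to L^*\prox_g(Lx).
\end{equation}
We conclude with Lemmas~\ref{l:form}(iv) and \ref{l:mosco}.

(ii)$\Rightarrow$(i): By the same two lemmas, the choice
$g_n=g=\iota_{\{y\}}$ gives $L_n^*y\to L^*y$, and the choice $g_n=g=0$
gives $L_n^*L_nx\to L^*Lx$. Therefore $L_nx\wto Lx$ and
$\|L_nx\|\to\|Lx\|$, so that $L_nx\to Lx$.
\end{proof}

\begin{remark}
No bound on the norms is imposed in \cite[Theorem~3.34(i)(a)]{CC}. That
case follows by taking $c>\sup_n\|L_n\|$ in the identity
$(L\pc{\gamma}g)(x)=((L/c)\pc{\gamma}g)(x/c)+(c^{-2}-1)\qq(x)/\gamma$.
\end{remark}

\subsection{A factorization}

Let $\star$ stand for $\bullet$ or $\diamond$. Given a contraction
$L\in\BL(\HH,\GG)$ and $\gamma>0$, put $A=\Id-LL^*$ and define $R$,
$\KK$, $M\in\BL(\KK,\GG)$, and $S\in\BL(\HH,\KK)$ by
\begin{equation}\label{e:RMS}
\begin{array}{c|c|c|c|c}
\star&R&\KK&M&S\\ \hline
\bullet&LL^*+\gamma A&\HH\oplus\GG&
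(x,v)\mapsto Lx+\sqrt\gamma A^{1/2}v&x\mapsto(x,0)\\
\diamond&(LL^*+A/\gamma)^{-1}&\GG&R^{1/2}&R^{1/2}L
\end{array}
\end{equation}
For $\gamma=1$, the first operator $M$ is the classical coisometric
extension of $L$, also used in \cite[Example~3.9]{Co1}. The following
identity moves the parameter into a standard composition.

\begin{proposition}\label{p:fac}
In both cases $MM^*=R$, $M$ is surjective, $S$ is a contraction, and
\begin{equation}\label{e:fac}
(\forall g\in\Gamma_0(\GG))\quad L\ps{\gamma}g=S\pc{1}(g\circ M).
\end{equation}
\end{proposition}
\begin{proof}
We have $MM^*=R\geq\min\{1,\gamma\}\Id$, so $M$ is surjective and
$g\circ M\in\Gamma_0(\KK)$. If $\star=\bullet$, then $S$ is an isometry.
If $\star=\diamond$, then $SS^*=MLL^*M\leq MR^{-1}M=\Id$. By
Lemma~\ref{l:form}(i),
\begin{equation}\label{e:min}
\bigl(S\pc{1}(g\circ M)\bigr)(x)
=\min_{S^*z=x}\bigl(g(Mz)+\qq(z)-\qq(x)\bigr).
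\end{equation}
If $\star=\bullet$, this is the formula of Lemma~\ref{l:form}(ii). If
$\star=\diamond$, the substitution $y=Mz$ gives $S^*z=L^*y$ and
$\qq(z)=\qq(L^*y)+\Phi(y)/\gamma$, and we obtain the formula of
Lemma~\ref{l:form}(i).
\end{proof}

\begin{assumption}\label{a:1}
The operation $\star\in\{\bullet,\diamond\}$ is fixed, $(L_n)$ and $L$
are contractions in $\BL(\HH,\GG)$ with $L_n\sto L$, and
$0<\gamma_n\to0$. The functions $\kappa_n=L_n\ps{\gamma_n}0$
Mosco-converge to some $\kappa\in\Gamma_0(\HH)$. The operators
associated with $(L_n,\gamma_n)$ in \eqref{e:RMS} are denoted by $R_n$,
$M_n$, and $S_n$.
\end{assumption}

The condition on $(\kappa_n)$ only asks for convergence in the case
$g_n=g=0$. It is automatic in the following two situations.

\begin{example}\label{ex:kappa}
\leavevmode
\begin{enumerate}
\item If $\star=\bullet$, then $\kappa_n=\kappa=0$.
\item If $\star=\diamond$ and $L_n=L$ for all $n$, then
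$\kappa_n\Mto\iota_E$, where $E=\ker(\Id-L^*L)$.
\end{enumerate}
\end{example}
\begin{proof}
(i): Lemma~\ref{l:form}(ii).

(ii): If $L^*y=x$, then
$\qq(y)\geq\scal{y}{Lx}-\qq(Lx)=2\qq(x)-\qq(Lx)$. If $x\in E$, then
$y=Lx$ satisfies $L^*y=x$ and $\Phi(y)=0$. Thus Lemma~\ref{l:form}(i)
gives $(\qq-\qq\circ L)/\gamma_n\leq\kappa_n\leq\iota_E$. The claim
follows because $\qq-\qq\circ L$ is nonnegative, is weakly lower
semicontinuous, and vanishes exactly on $E$.
\end{proof}

\begin{proposition}\label{p:lim}
Under Assumption~\ref{a:1}, there exist $M\in\BL(\KK,\GG)$ and a
contraction $S\in\BL(\HH,\KK)$ with the following properties:
\begin{enumerate}
\item $M_n\sto M$, $S_n\sto S$, and $M=LS^*$. If $\star=\diamond$, then
also $S^*=L^*M$.
\item $\kappa=S\pc{1}0$, $\dom\kappa=\ran S^*$, and
$\ran M=L(\dom\kappa)$.
\item $\kappa$ is a quadratic form on $\dom\kappa$, and
$\kappa\circ S^*$ is continuous.
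\item If $\phi$ is defined on $\dom\kappa$ and
$\phi\circ S^*\in\Gamma_0(\KK)$, then
$S\pc{1}(\phi\circ S^*)=\phi+\kappa$, the sum being $+\infty$ outside
$\dom\kappa$.
\end{enumerate}
\end{proposition}
\begin{proof}
(i): If $\star=\bullet$, take $S=S_n$ and $M\colon(x,v)\mapsto Lx$.
Suppose that $\star=\diamond$. By \eqref{e:fac} and
Lemma~\ref{l:form}(iv), $T_n=\prox_{\kappa_n}$ equals
$S_n^*S_n=L_n^*R_nL_n$. By Lemma~\ref{l:mosco}, $T_n$ converges
pointwise to the positive operator $T=\prox_\kappa$. Put $C_n=L_nL_n^*$.
Then $R_n=r_n(C_n)$, where $r_n(t)=\gamma_n/(\gamma_nt+1-t)$ satisfies
$0\leq(1-t)r_n(t)\leq\gamma_n$ on $[0,1]$. Hence
\begin{equation}
\begin{aligned}
\|R_n-L_nT_nL_n^*\|&=\|(\Id-C_n^2)R_n\|\leq2\gamma_n,\\
\|M_n-L_nS_n^*\|&=\|(\Id-C_n)R_n^{1/2}\|\leq\sqrt{\gamma_n}.
\end{aligned}
\end{equation}
By the first estimate, $R_n\to LTL^*$ pointwise. Since $(R_n)$ is
bounded, uniform approximation of the square root by polynomials shows
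that $M_n\to M=(LTL^*)^{1/2}$ pointwise. These operators are
self-adjoint, so $M_n\sto M$ and $S_n=M_nL_n\sto S=ML$. The second
estimate then yields $M=LS^*$.

(ii): By \eqref{e:fac} and Theorem~\ref{t:int},
$\kappa_n=S_n\pc{1}0\Mto S\pc{1}0$. The rest follows from
Lemma~\ref{l:form}(i) and (i).

(iii): By Lemma~\ref{l:form}(i),
$\kappa(S^*z)=\qq(\proj_{(\ker S^*)^\perp}z)-\qq(S^*z)$.

(iv): This follows from Lemma~\ref{l:form}(i), since $\phi\circ S^*$ is
constant on $\{z\mid S^*z=x\}$.
\end{proof}

\subsection{Standard compositions}

In this subsection, $M_n\sto M$ is an arbitrary convergent sequence in
$\BL(\KK,\GG)$ and $g\in\Gamma_0(\GG)$. We study the condition
\begin{equation}\label{e:Q}
(M_nM_n^*)\ \text{is regular}\quad\text{and}\quad
0\in\inte(\dom g-\ran M).
\end{equation}
The first result extends the finite-dimensional rule of \cite{MB,RW}.

\begin{proposition}\label{p:suff}
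If \eqref{e:Q} holds and $g_n\Mto g$, then $g_n\circ M_n\Mto g\circ M$.
\end{proposition}
\begin{proof}
Property [M1] holds because $z_n\wto z$ implies $M_nz_n\wto Mz$. Suppose
that [M2] fails at $z$. By \eqref{e:M2}, there exist real numbers
$\varepsilon>0$ and $\beta>g(Mz)$ such that, along a subsequence,
$g_n\circ M_n>\beta$ on $B(z;\varepsilon)$. The weakly compact convex
set $M_n(B(z;\varepsilon))\times\{\beta\}$ is then disjoint from the
closed convex set $\epi g_n$. Separating them, we obtain $u_n\in\GG$ and
$s_n\geq0$ such that $\|u_n\|+s_n=1$ and
\begin{equation}
(\forall y\in\dom g_n)\quad
\scal{y}{u_n}-s_ng_n(y)\leq
\scal{M_nz}{u_n}-\varepsilon\|M_n^*u_n\|-s_n\beta.
\end{equation}
Inserting recovery sequences gives
\begin{equation}\label{e:sep}
(\forall y\in\dom g)\quad
\varlimsup\Bigl(\scal{y-Mz}{u_n}+s_n\bigl(\beta-g(y)\bigr)
+\varepsilon\|M_n^*u_n\|\Bigr)\leq0.
\end{equation}
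The choice $y=Mz$ shows that $s_n\to0$ and $M_n^*u_n\to0$. In
particular, $\|u_n\|\to1$. Along a further subsequence, $u_n\wto u$.
Then $M^*u=0$ and, by \eqref{e:sep}, $\scal{\cdot}{u}\leq0$ on
$\dom g-\ran M$. This set is a neighborhood of $0$, so $u=0$. The
vectors $u_n/\|u_n\|$ now contradict regularity.
\end{proof}

When \eqref{e:Q} fails, the domain of $g$ can be pushed slightly into a
half-space which $M_n$ reaches only from points of large norm.

\begin{lemma}\label{l:push}
Suppose that \eqref{e:Q} fails. Then, along a subsequence, there exist
unit vectors $u_n\in\GG$, numbers $0<\tau_n\to+\infty$, and functions
$a_n\in\Gamma_0(\GG)$ such that
\begin{equation}\label{e:push}
a_n\Mto g,\qquad\|M_n^*u_n\|\leq\tau_n^{-5},\qquad
(\forall y\in\dom a_n)\;\;\scal{y}{u_n}\leq-1/\tau_n.
\end{equation}
If $\GG=\bigoplus_{k=1}^p\GG_k$ and
$g\colon y\mapsto\sum_kg^k(y^k)$ with $g^k\in\Gamma_0(\GG_k)$, one can
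take $a_n\colon y\mapsto\sum_ka_n^k(y^k)$ with $a_n^k\Mto g^k$ in
$\Gamma_0(\GG_k)$.
\end{lemma}
\begin{proof}
We prove the second version, which for $p=1$ is the first. It is enough
to find unit vectors $u_n$ with $M_n^*u_n\to0$, and functions
$b_n\colon y\mapsto\sum_kb_n^k(y^k)$ with $b_n^k\Mto g^k$ in
$\Gamma_0(\GG_k)$ and $\scal{\cdot}{u_n}\leq0$ on $\dom b_n$. Indeed, we
can then set
\begin{equation}
\tau_n=\bigl(\|M_n^*u_n\|+1/(n+1)\bigr)^{-1/5}\quad\text{and}\quad
a_n=b_n(\cdot+u_n/\tau_n).
\end{equation}

Suppose first that $(M_nM_n^*)$ is not regular. Along a subsequence,
take unit vectors $u_n\wto0$ such that $M_n^*u_n\to0$ and each sequence
$(\|u_n^k\|)_n$ converges. Replace by $0$ the components whose norms
tend to $0$, and renormalize. This changes $u_n$ by a strongly null
sequence. The projection $P_n^k$ of $\GG_k$ onto $\{u_n^k\}^\perp$ now
converges pointwise to $\Id$. By Theorem~\ref{t:int},
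$b_n^k=P_n^k\pc{1}g^k\Mto\Id\pc{1}g^k=g^k$, and
$\dom b_n^k\subset\{u_n^k\}^\perp$ by Lemma~\ref{l:form}(i).

Suppose next that $(M_nM_n^*)$ is regular, so that
$0\notin\inte(\dom g-\ran M)$. By Lemma~\ref{l:reg}, $V=\ker M^*$ is
finite-dimensional and $\ran M=V^\perp$. Hence
$\dom g-\ran M=\proj_V^{-1}(\proj_V(\dom g))$, and $0$ is not interior
in $V$ to the nonempty convex set $\proj_V(\dom g)$. Separation in $V$
provides a unit vector $u\in V$ with $\scal{\cdot}{u}\leq0$ on $\dom g$.
Since $M_n^*u\to M^*u=0$, we take $u_n=u$ and $b_n=g$.
\end{proof}

We now use the room created by Lemma~\ref{l:push} to prescribe the
limit.

\begin{proposition}\label{p:univ}
Suppose that \eqref{e:Q} fails and that $\GG$ is separable. Let
$h\in\Gamma_0(\KK)$ be constant on the cosets of $\ker M$ and satisfy
$h\geq g\circ M$. Then there exists $g_n\Mto g$ such that
$g_n\circ M_n\Mto h$ along a subsequence.
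\end{proposition}
\begin{proof}
We work along the subsequence of Lemma~\ref{l:push}. The hypotheses on
$h$ give
\begin{equation}\label{e:hstar}
h^*\circ M^*\leq g^*\quad\text{and}\quad
\dom h^*\subset(\ker M)^\perp=\overline{\ran}\,M^*.
\end{equation}
In particular, $\epi g^*$ and $\epi h^*$ are separable. Projecting
countable dense subsets of them, we get countable sets
$D\subset\dom g^*$ and $D'\subset\dom h^*$ such that
\begin{equation}\label{e:sup}
g=\sup_{v\in D}\bigl(\scal{\cdot}{v}-g^*(v)\bigr)\quad\text{and}\quad
h=\sup_{w\in D'}\bigl(\scal{\cdot}{w}-h^*(w)\bigr).
\end{equation}

\emph{Construction.} For each $v\in D$, Lemma~\ref{l:mosco} provides a
sequence $v_n\to v$ with $a_n^*(v_n)\to g^*(v)$. Next, let $w\in D'$.
For every $t\in\GG$, the upper limit of the distance from $w$ to
$M_n^*(B(0;\tau_n))$ is at most $\|w-M^*t\|$. By \eqref{e:hstar}, we can
therefore choose $t_n\in B(0;\tau_n)$ with $M_n^*t_n\to w$. Put
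\begin{equation}
w_n=t_n+\tau_n^4u_n.
\end{equation}
By \eqref{e:push}, $M_n^*w_n\to w$. Since $D$ and $D'$ are countable, a
diagonal argument gives numbers $0<\rho_n\leq\tau_n$ such that
$\rho_n\to+\infty$ and, for all $v\in D$ and $w\in D'$,
\begin{equation}\label{e:rho}
\rho_n\|M_n^*v_n-M^*v\|\to0\quad\text{and}\quad
\rho_n\|M_n^*w_n-w\|\to0.
\end{equation}
For $n$ large, $\dom a_n$ and $\dom h$ meet the balls $B(0;\rho_n)$.
Therefore
\begin{equation}
\psi_n=(a_n+\iota_{B(0;\rho_n)})^*\leq a_n^*\quad\text{and}\quad
\varphi_n=(h+\iota_{B(0;\rho_n)})^*\leq h^*
\end{equation}
are real-valued, convex, and $\rho_n$-Lipschitzian. Define
$g_n\in\Gamma_0(\GG)$ by
\begin{equation}
g_n^*=\max\{\psi_n,\ \varphi_n\circ M_n^*\}.
\end{equation}

\emph{Property} [M2]. We have
$g_n\leq\psi_n^*=a_n+\iota_{B(0;\rho_n)}$, so recovery sequences for
$(a_n)$ are recovery sequences for $(g_n)$. Moreover, for every
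$z\in\KK$,
\begin{equation}
g_n(M_nz)\leq\sup_{t\in\GG}
\bigl(\scal{z}{M_n^*t}-\varphi_n(M_n^*t)\bigr)
\leq\varphi_n^*(z)=h(z)+\iota_{B(0;\rho_n)}(z).
\end{equation}
Thus constant sequences give [M2] for $(g_n\circ M_n)$ and $h$.

\emph{Property} [M1] \emph{for $(g_n)$.} Let $v\in D$. By
\eqref{e:hstar},
$\varphi_n(M_n^*v_n)\leq g^*(v)+\rho_n\|M_n^*v_n-M^*v\|$. Since
$\psi_n(v_n)\leq a_n^*(v_n)$, \eqref{e:rho} yields
$\varlimsup g_n^*(v_n)\leq g^*(v)$. Hence, if $y_n\wto y$,
\begin{equation}
\varliminf g_n(y_n)\geq
\varliminf\bigl(\scal{y_n}{v_n}-g_n^*(v_n)\bigr)\geq\scal{y}{v}-g^*(v).
\end{equation}
By \eqref{e:sup}, the supremum of the right-hand side over $D$ is
$g(y)$.

\emph{Property} [M1] \emph{for $(g_n\circ M_n)$.} Let $w\in D'$, and let
$c$ be the constant of Lemma~\ref{l:mosco} for $(a_n)$. By
\eqref{e:push},
\begin{equation}
\psi_n(w_n)=\sup_{y\in\dom a_n\cap B(0;\rho_n)}
\bigl(\scal{y}{t_n}+\tau_n^4\scal{y}{u_n}-a_n(y)\bigr)
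\leq\tau_n^2-\tau_n^3+c(1+\tau_n),
\end{equation}
which tends to $-\infty$. Since
$\varphi_n(M_n^*w_n)\leq h^*(w)+\rho_n\|M_n^*w_n-w\|$, \eqref{e:rho}
yields $\varlimsup g_n^*(w_n)\leq h^*(w)$. Hence, if $z_n\wto z$,
\begin{equation}
\varliminf g_n(M_nz_n)\geq
\varliminf\bigl(\scal{z_n}{M_n^*w_n}-g_n^*(w_n)\bigr)
\geq\scal{z}{w}-h^*(w).
\end{equation}
By \eqref{e:sup}, the supremum of the right-hand side over $D'$ is
$h(z)$.
\end{proof}

\subsection{The dichotomy at the extreme values of the parameter}

Under Assumption~\ref{a:1}, let $\mathcal C(g)$ be the set of
$f\in\Gamma_0(\HH)$ for which there exists $g_n\Mto g$ such that a
subsequence of $(L_n\ps{\gamma_n}g_n)$ Mosco-converges to $f$. Here is
our main result.

\begin{theorem}\label{t:main}
Let Assumption~\ref{a:1} hold, let $g\in\Gamma_0(\GG)$, and put
$F=g\circ L+\kappa$.
\begin{enumerate}
\item If $g_n\Mto g$ and $x_n\wto x$, then
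$F(x)\leq\varliminf(L_n\ps{\gamma_n}g_n)(x_n)$. In particular,
$L_n\ps{\gamma_n}g_n\Mto F$ if $F\equiv+\infty$.
\item If $F$ is proper, the following are equivalent:
\begin{enumerate}
\item $L_n\ps{\gamma_n}g_n\Mto F$ whenever $g_n\Mto g$.
\item $(L_n\ps{\gamma_n}g_n)$ has a Mosco limit in $\Gamma_0(\HH)$
whenever $g_n\Mto g$.
\item $(R_n)$ is regular and $0\in\inte(\dom g-L(\dom\kappa))$.
\end{enumerate}
\item Suppose that {\normalfont(ii)(c)} fails and that $\GG$ is
separable.
\begin{enumerate}
\item If $\star=\diamond$, then
\[
\mathcal C(g)=\{f\in\Gamma_0(\HH)\mid f\geq F\text{ and }
f-\kappa\text{ is convex on }\dom\kappa\}.
\]
\item If $\star=\bullet$, then
\[
\mathcal C(g)\supset\{f\in\Gamma_0(\HH)\mid f\geq g\circ L
\text{ and $f$ is constant on the cosets of }\ker L\}.
\]
Equality holds if $\ker L\subset\ker L_n$ for all $n$, for instance if
$L$ is injective or $L_n=L$.
\end{enumerate}
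\end{enumerate}
\end{theorem}
\begin{proof}
Let $M$ and $S$ be as in Proposition~\ref{p:lim}. Since $R_n=M_nM_n^*$
and $\ran M=L(\dom\kappa)$, condition (ii)(c) is \eqref{e:Q}. Given
$(g_n)$, we write
$f_n=L_n\ps{\gamma_n}g_n=S_n\pc{1}(g_n\circ M_n)$.

(i): Passing to a subsequence, we may assume that $(f_n(x_n))$ is
bounded above and tends to the lower limit in question. By
\eqref{e:min}, there exists $z_n$ such that $S_n^*z_n=x_n$ and
\begin{equation}\label{e:low}
f_n(x_n)=g_n(M_nz_n)+\qq(z_n)-\qq(x_n)\geq g_n(M_nz_n)+\kappa_n(x_n).
\end{equation}
The equality and the bound $g_n\geq-c(1+\|\cdot\|)$ show that $(z_n)$ is
bounded, so we may assume that $z_n\wto z$. Then $S^*z=x$ and
$M_nz_n\wto Mz=LS^*z=Lx$. It remains to apply [M1] to $(g_n)$ and
$(\kappa_n)$ in \eqref{e:low}.

(ii): (c)$\Rightarrow$(a): By Proposition~\ref{p:suff},
$g_n\circ M_n\Mto g\circ M\in\Gamma_0(\KK)$. Theorem~\ref{t:int} and
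Proposition~\ref{p:lim}(iv) then give
$f_n\Mto S\pc{1}(g\circ L\circ S^*)=F$.

(a)$\Rightarrow$(b): We have $F\in\Gamma_0(\HH)$.

(b)$\Rightarrow$(c): Suppose that (c) fails, and take $g_n=a_n$ along
the subsequence of Lemma~\ref{l:push}. If $M_nz\in\dom a_n$, then
$1/\tau_n\leq|\scal{z}{M_n^*u_n}|\leq\tau_n^{-5}\|z\|$. Thus
\eqref{e:min} gives
\begin{equation}\label{e:blow}
\inf_{x\in\HH}\bigl(f_n(x)+\qq(x)\bigr)\geq
\inf_{\|z\|\geq\tau_n^4}\bigl(\qq(z)-c(1+\|M_n\|\,\|z\|)\bigr)
\to+\infty.
\end{equation}
Hence [M2] fails for every proper candidate limit.

(iii): Let $f$ belong to the set on the right-hand side in (a) or (b).
Since $\ran S^*=\dom\kappa$, the function $h=(f-\kappa)\circ S^*$ is
well defined and convex. It is proper because
$\dom f\subset\dom\kappa$, it is lower semicontinuous by
Proposition~\ref{p:lim}(iii), and $h\geq g\circ L\circ S^*=g\circ M$. It
is also constant on the cosets of $\ker M$. In case (a) this follows
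from $S^*=L^*M$, and in case (b) from $\ker M=(\ker L)\times\GG$. By
Proposition~\ref{p:univ}, there exists $g_n\Mto g$ with
$g_n\circ M_n\Mto h$ along a subsequence. Along it,
Theorem~\ref{t:int} and Proposition~\ref{p:lim}(iv) give
$f_n\Mto S\pc{1}h=f$. Hence $f\in\mathcal C(g)$.

Conversely, suppose that $g_n\Mto g$ and that
$f_n\Mto f\in\Gamma_0(\HH)$ along a subsequence. Applying (i) to
recovery sequences gives $f\geq F$. In case (b), $f_n$ is constant on
the cosets of $\ker L_n$ by Lemma~\ref{l:form}(ii). If
$\ker L\subset\ker L_n$ for all $n$, invariance under translations by
$\ker L$ therefore passes to $f$. In case (a), let $0<\lambda<1$. Every
quadratic form $q$ satisfies
\begin{equation}\label{e:quad}
q\bigl(\lambda y+(1-\lambda)y'\bigr)+\lambda(1-\lambda)q(y-y')
=\lambda q(y)+(1-\lambda)q(y').
\end{equation}
Apply this to $q=(\qq-\qq\circ L_n^*)/\gamma_n$ and to minimizers $y$
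and $y'$ in Lemma~\ref{l:form}(i) for points $x$ and $x'$ of $\dom f_n$.
Since $g_n$ is convex, we obtain
\begin{equation}
f_n\bigl(\lambda x+(1-\lambda)x'\bigr)+\lambda(1-\lambda)\kappa_n(x-x')
\leq\lambda f_n(x)+(1-\lambda)f_n(x').
\end{equation}
Using recovery sequences on the right and [M1] on the left, we get the
same inequality for $f$ and $\kappa$, with $x$ and $x'$ in $\dom f$. By
Proposition~\ref{p:lim}(iii) and \eqref{e:quad}, it says that $f-\kappa$
is convex on $\dom\kappa$.
\end{proof}

\begin{remark}\label{r:dual}
Theorem~\ref{t:main} also settles the case $\gamma_n\to+\infty$. By
Lemmas~\ref{l:mosco} and \ref{l:form}(iii), it suffices to apply it to
$g_n^*$, $1/\gamma_n$, and the other operation, and to take conjugates.
\end{remark}

\begin{corollary}\label{c:norm}
Let $(L_n)$ and $L$ be contractions in $\BL(\HH,\GG)$ with
$\|L_n-L\|\to0$, let $g\in\Gamma_0(\GG)$, and let $\gamma_n>0$. Put
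$A=\Id-LL^*$ and $E=\ker(\Id-L^*L)$.
\begin{enumerate}
\item Suppose that $\gamma_n\to0$ and $\dom g\cap\ran L\neq\varnothing$.
Then $L_n\pcc{\gamma_n}g_n\Mto g\circ L$ for all $g_n\Mto g$ if and only
if \eqref{e:intro} holds.
\item Suppose that $\gamma_n\to+\infty$ and
$\dom g^*\cap\ran L\neq\varnothing$. Then
$L_n\pc{\gamma_n}g_n\Mto\overline{L^*\triangleright g}$ for all
$g_n\Mto g$ if and only if \eqref{e:intro} holds with $g^*$ in place of
$g$.
\item Suppose that $\gamma_n\to0$ and $\dom g\cap\ker A\neq\varnothing$.
Then $L\pc{\gamma_n}g_n\Mto g\circ L+\iota_E$ for all $g_n\Mto g$ if and
only if $A$ has finite rank and $0\in\inte(\dom g-\ker A)$.
\end{enumerate}
\end{corollary}
\begin{proof}
(i): Here $\kappa=0$ and $\|R_n-LL^*\|\to0$. Combine
Theorem~\ref{t:main}(ii) and Lemma~\ref{l:reg}.

(ii): Use (i), Remark~\ref{r:dual}, and
$(g^*\circ L)^*=\overline{L^*\triangleright g}$.

(iii): Here $\kappa=\iota_E$ by Example~\ref{ex:kappa}(ii), and
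$L(E)=\ker A$. By the spectral theorem, $R_n\geq\proj_{\ker A}$ and
$R_n\to\proj_{\ker A}$ pointwise. By Lemma~\ref{l:reg}, $(R_n)$ is
therefore regular if and only if $\ker A$ has finite codimension. Apply
Theorem~\ref{t:main}(ii).
\end{proof}

The term $\kappa$ is in general not determined by $L$.

\begin{example}
Let $\GG=\HH$, let $T$ be a positive operator, let $0<\gamma_n\to0$, and
put $L_n=(\Id+\gamma_nT)^{-1/2}$. For $\star=\diamond$ we find
$\kappa_n=\qq\circ T^{1/2}$ and
$R_n=(\Id+\gamma_nT)(\Id+T)^{-1}\geq\Id/(1+\|T\|)$. Hence
$L_n\pc{\gamma_n}g_n\Mto g+\qq\circ T^{1/2}$ whenever $g_n\Mto g$,
although $\|L_n-\Id\|\to0$ and $\Id\pc{\gamma}g=g$ for all $\gamma>0$.
\end{example}

\subsection{Unperturbed functions}

If $g$ is fixed, stability of the cocomposition is governed by the speed
at which the operators converge.

\begin{proposition}\label{p:rate}
Let Assumption~\ref{a:1} hold with $\star=\bullet$. Then
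$L_n\pcc{\gamma_n}g\Mto g\circ L$ for every $g\in\Gamma_0(\GG)$ if and
only if $R_n^{-1/2}(Lx-L_nx)\to0$ for every $x\in\HH$. This is the case
if $\|Lx-L_nx\|=o(\sqrt{\gamma_n})$ for every $x\in\HH$.
\end{proposition}
\begin{proof}
Fix $x\in\HH$. The solution of minimal norm of $M_nz=Lx-L_nx$ is
$M_n^*R_n^{-1}(Lx-L_nx)$, and its norm is $\|R_n^{-1/2}(Lx-L_nx)\|$. The
stated condition at $x$ thus means that there exist
$(x_n,v_n)\to(x,0)$ with $M_n(x_n,v_n)=Lx$. If so,
Lemma~\ref{l:form}(ii) gives
$(L_n\pcc{\gamma_n}g)(x_n)\leq g(Lx)+\qq(v_n)$. This proves [M2], and
[M1] is Theorem~\ref{t:main}(i). Conversely, by Lemma~\ref{l:form}(ii),
[M2] at $x$ for $g=\iota_{\{Lx\}}$ produces such a sequence. The last
claim follows from $R_n\geq\min\{1,\gamma_n\}\Id$.
\end{proof}

\begin{example}
Let $\HH=\GG=\mathbb R$, $g=\iota_{\{0\}}$, and
$L_n=\sqrt{\gamma_n}\,\Id$, where $0<\gamma_n<1$ and $\gamma_n\to0$.
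Then $L=0$ and $g\circ L=0$, whereas
$L_n\pcc{\gamma_n}g=\qq/(1-\gamma_n)\Mto\qq$. Thus $o$ cannot be
replaced by $O$ in Proposition~\ref{p:rate}, and equality can fail in
Theorem~\ref{t:main}(iii)(b) without the condition on the kernels.
\end{example}

Finally, we fix both $g$ and $L$. Items (i) and (iii) below are
essentially known (\cite[Theorem~3.29]{CC}, \cite[Theorem~3.6]{CC2}).
Item (ii) was obtained for isometries in \cite[Corollary~3.30]{CC}, and
the pointwise limit in (iv) was obtained for closed $\ran A$ in
\cite[Theorem~3.29]{CC}.

\begin{theorem}\label{t:fixed}
Let $L\in\BL(\HH,\GG)$ be a contraction, let $g\in\Gamma_0(\GG)$, and
let $\gamma_n>0$. Put $A=\Id-LL^*$ and $E=\ker(\Id-L^*L)$.
\begin{enumerate}
\item If $\gamma_n\to0$, then $L\pcc{\gamma_n}g\to g\circ L$ pointwise
and in the Mosco sense.
\item If $\gamma_n\to0$, then $L\pc{\gamma_n}g\to g\circ L+\iota_E$
pointwise and in the Mosco sense.
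\item If $\gamma_n\to+\infty$, then $L\pc{\gamma_n}g$ converges
pointwise to $\ell=L^*\triangleright g$ and in the Mosco sense to
$\overline\ell$.
\item If $\gamma_n\to+\infty$, then $L\pcc{\gamma_n}g$ converges
pointwise to $\ell\colon x\mapsto\inf g(Lx+\ran A^{1/2})$ and in the
Mosco sense to $\overline\ell$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i)--(ii): The choices $v=0$ and $y=Lx$ in Lemma~\ref{l:form} show that
each term is majorized by the announced limit. Now apply
Theorem~\ref{t:main}(i) and Example~\ref{ex:kappa}.

(iii)--(iv): Denote the sequence by $(f_n)$. Lemma~\ref{l:form}(ii) can
be written as
$(L\pcc{\gamma}g)(x)=\min_v(g(Lx+A^{1/2}v)+\qq(v)/\gamma)$. This formula
and Lemma~\ref{l:form}(i) show that, in both cases, $f_n\geq\ell$ and
$f_n\to\ell$ pointwise. Since $\ell$ is convex, $\overline\ell$ is
weakly lower semicontinuous, which gives [M1]. For [M2], we use
\eqref{e:M2} and
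$\varlimsup_n\inf f_n(B(x;\varepsilon))\leq
\inf\ell(B(x;\varepsilon))\leq\overline\ell(x)$.
\end{proof}

\begin{example}
On $\HH=\GG=\ell^2(\mathbb N)$, let $A$ be diagonal with entries
$1/(k+2)$, let $L=(\Id-A)^{1/2}$, and let $g=\iota_{\{0\}}$. In
Theorem~\ref{t:fixed}(iv), the pointwise limit is
$\iota_{\ran A^{1/2}}$ and the Mosco limit is $0$. Hence
$\ran A^{1/2}$ can be replaced neither by $\ran A$ nor by its closure.
\end{example}

\section{Proximal mixtures}\label{sec:4}

\subsection{Integral proximal mixtures}

The integral proximal mixture and comixture of \cite{BuC,CC} are the
functions $L\pc{\gamma}g$ and $L\pcc{\gamma}g$, where $\GG$ is a Hilbert
direct integral, $L\colon x\mapsto(L_\omega x)_{\omega\in\Omega}$ is a
contraction, and
$g\colon y\mapsto\int_\Omega g_\omega^{**}(y(\omega))\mu(d\omega)$ lies
in $\Gamma_0(\GG)$ \cite[Proposition~4.6]{CC}. All of
Section~\ref{sec:3} therefore applies to them. In particular, by
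Theorem~\ref{t:fixed}, the limits in \cite[Theorem~4.8(vii)(a)--(b)]{CC}
hold in the Mosco sense with no restriction on the dimensions.

For finite families, we now show that the stability criterion remains
necessary when only the individual functions are perturbed. For
$1\leq k\leq p$, let $\GG_k$ be a real Hilbert space,
$L^k\in\BL(\HH,\GG_k)$, and $\alpha_k>0$, with
$\sum_k\alpha_k\|L^k\|^2\leq1$. Equip $\GG=\prod_k\GG_k$ with the scalar
product $\sum_k\alpha_k\scal{y^k}{v^k}$. Then
$L\colon x\mapsto(L^kx)_k$ is a contraction. The \emph{proximal
comixture} of functions $g^k\in\Gamma_0(\GG_k)$ is
\begin{equation}
\overset{\bullet}{\mathsf M}_\gamma(L^k,g^k)_{1\leq k\leq p}
=L\pcc{\gamma}g,\quad\text{where}\quad
g\colon y\mapsto\sum_{k=1}^p\alpha_kg^k(y^k).
\end{equation}

\begin{theorem}\label{t:mix}
Suppose that $\sum_k\alpha_kg^k\circ L^k$ is proper and that
$0<\gamma_n\to0$. The following are equivalent:
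\begin{enumerate}
\item $\overset{\bullet}{\mathsf M}_{\gamma_n}(L^k,g_n^k)_{1\leq k\leq p}
\Mto\sum_k\alpha_kg^k\circ L^k$ whenever $g_n^k\Mto g^k$ in
$\Gamma_0(\GG_k)$ for each $k$.
\item $\ran L$ is closed and has finite codimension, and
$0\in\inte(\prod_k\dom g^k-\ran L)$.
\end{enumerate}
\end{theorem}
\begin{proof}
(ii)$\Rightarrow$(i): The functions
$y\mapsto\sum_k\alpha_kg_n^k(y^k)$ Mosco-converge to $g$. Apply
Corollary~\ref{c:norm}(i).

(i)$\Rightarrow$(ii): If (ii) fails, then, by Lemma~\ref{l:reg}, so does
\eqref{e:Q} for the operators $M_n$ associated with $(L,\gamma_n)$ and
$\star=\bullet$. The second part of Lemma~\ref{l:push} provides
perturbations $g_n^k=a_n^k/\alpha_k\Mto g^k$ for which \eqref{e:blow}
holds along a subsequence. This contradicts (i).
\end{proof}

\subsection{Proximal averages}

If $\GG_k=\HH$, $L^k=\Id$, and $\sum_k\alpha_k=1$, the comixture is the
proximal average $\mathsf{pav}_\gamma(g^k)_{1\leq k\leq p}$ of
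\cite{BGLW}. Finite dimension plays no role in Theorems~\ref{t:int} and
\ref{t:fixed}, but it is necessary for the joint limit.

\begin{corollary}
Suppose that $p\geq2$, $\bigcap_k\dom g^k\neq\varnothing$, and
$0<\gamma_n\to0$. Then
$\mathsf{pav}_{\gamma_n}(g_n^k)_{1\leq k\leq p}\Mto\sum_k\alpha_kg^k$
for all sequences $g_n^k\Mto g^k$ in $\Gamma_0(\HH)$ if and only if
$\HH$ is finite-dimensional and
\begin{equation}
0\in\inte\bigl\{(y^1-x,\ldots,y^p-x)\mid x\in\HH,\
y^k\in\dom g^k\text{ for each }k\bigr\}.
\end{equation}
\end{corollary}
\begin{proof}
The range of $L$ is the diagonal of $\HH^p$. It is closed, and its
orthogonal complement is isomorphic to $\HH^{p-1}$. Apply
Theorem~\ref{t:mix}.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{AA} P. M. Anselone and R. Ansorge, Compactness principles in
nonlinear operator approximation theory, \emph{Numer. Funct. Anal.
Optim.}, vol. 1, pp. 589--618, 1979.
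\bibitem{At} H. Attouch, \emph{Variational Convergence for Functions and
Operators}. Pitman, Boston, 1984.
\bibitem{BC} H. H. Bauschke and P. L. Combettes, \emph{Convex Analysis
and Monotone Operator Theory in Hilbert Spaces}, 2nd ed. Springer, 2017.
\bibitem{BGLW} H. H. Bauschke, R. Goebel, Y. Lucet, and X. Wang, The
proximal average: Basic theory, \emph{SIAM J. Optim.}, vol. 19,
pp. 766--785, 2008.
\bibitem{BuC} M. N. B\`ui and P. L. Combettes, Integral resolvent and
proximal mixtures, arXiv:2311.04790.
\bibitem{C} P. L. Combettes, Resolvent and proximal compositions,
\emph{Set-Valued Var. Anal.}, vol. 31, art. 22, 2023.
\bibitem{CC} P. L. Combettes and D. J. Cornejo, Variational analysis of
proximal compositions and integral proximal mixtures, arXiv:2408.07235.
\bibitem{CC2} P. L. Combettes and D. J. Cornejo, Proximal comixture
minimization models for image recovery and data analysis,
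arXiv:2403.09610.
\bibitem{Cw} J. B. Conway, \emph{A Course in Functional Analysis},
2nd ed. Springer, 1990.
\bibitem{Co1} D. J. Cornejo, Parametrized families of resolvent
compositions, arXiv:2410.01090.
\bibitem{Co2} D. J. Cornejo, Resolvent compositions for positive linear
operators, arXiv:2509.07251.
\bibitem{EM} K. El Hajioui and D. Mentagui, Slice convergence:
stabilit\'e et optimisation dans les espaces non r\'eflexifs,
\emph{ESAIM Control Optim. Calc. Var.}, vol. 10, pp. 505--525, 2004.
\bibitem{La} J. Lahrache, Stability results for convergence of convex
sets and functions in nonreflexive spaces, \emph{Publ. Mat.}, vol. 40,
pp. 67--83, 1996.
\bibitem{MB} L. McLinden and R. C. Bergstrom, Preservation of
convergence of convex sets and functions in finite dimensions,
\emph{Trans. Amer. Math. Soc.}, vol. 268, pp. 127--142, 1981.
\bibitem{Mo} U. Mosco, On the continuity of the Young--Fenchel
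transform, \emph{J. Math. Anal. Appl.}, vol. 35, pp. 518--535, 1971.
\bibitem{RW} R. T. Rockafellar and R. J.-B. Wets, \emph{Variational
Analysis}. Springer, 1998.
\end{thebibliography}

\end{document}
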